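# Common Descent Meets Malicious Users: From Exponential Error to the Tukey Median in Federated Location Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMGDA+ samples a cohort of users, normalizes their gradients, and moves in a direction that harms no participant. We determine how robust this design can be when each of the $s$ participants is malicious with probability $\beta$. We study quadratic losses with Gaussian optima in dimension $d$, and all non-conflicting rules whose nonnegative weights have total at least one and whose direction has norm at most one. For $s\ge3$, $d\ge16s$ and $\beta\le1/3$, the best long-run error of such a rule has order $\sqrt{d/s}\,(1-\beta)^{-s/2}$, up to an additive $O(\sqrt d)$. FedMGDA+ attains this order, whereas averaging the same normalized gradients has error $O(\sqrt d)$.

As $s\to\infty$ we find the exact ratio $d/s$ at which the error drops from exponential to bounded. When $d\ge2$, $d/s\to0$ and $\beta<1/3$, the error of every such rule tends to the maximum bias of the Tukey median. In fixed dimension, a Tukey depth guarantee holds for every population with a density. We also locate the weight cap at which FedMGDA+ loses its robustness in high dimension.

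## 1 Introduction

Federated learning (FL) trains a shared model with the help of users whom the server neither controls nor trusts. Two requirements are natural in this setting.

- **Fairness:** a user who contributes to a round should not be worse off after it.
- **Robustness:** a small fraction of malicious users should have little effect on the final model.

Hu, Shaloudegi, Zhang and Yu (2020) address both with FedMGDA+. Its update is the point of least norm in the convex hull of the participants' normalized gradients. This is a descent direction for every participant, and it does not change when a user shifts or rescales its loss. An optional constraint on the weights interpolates between this update and averaging, and is proposed as a further safeguard.

We ask how far these robustness properties extend when malicious users may report arbitrary vectors. One might expect the damage to be limited, since every step must still be acceptable to every honest participant. We show that the outcome depends sharply on the ratio of the dimension to the cohort size.

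Our results concern the location model and the class of *fair rules* defined in §3. After recalling some geometry in §4, we make four contributions in §5.

- For Gaussian users and $d\ge16s$, a single attack forces every fair rule to a long-run error exponential in $\beta s$. FedMGDA+ matches this bound up to a constant factor and an additive $O(\sqrt d)$ (Theorem 1).
- For Gaussian users and large cohorts, we find the critical ratio $d/s$. We compute the optimal exponent above it and the error, up to $o(1)$, below it (Theorem 2).
- For any population with a density in fixed dimension, fair rules with large cohorts inherit the contamination guarantee of the Tukey median (Theorem 3).
- If the weights of FedMGDA+ are capped at $\kappa/s$ with $\kappa\ge2$, its high-dimensional Gaussian error changes from $O(\sqrt d)$ to exponential at $\kappa\beta=1/2$ (Theorem 4).

All proofs are in Appendix A.

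## 2 Related Work

FedMGDA+ builds on the multiple gradient descent algorithm, MGDA (Mukai, 1980; Fliege and Svaiter, 2000; Désidéri, 2012). Quinton and Rey (2024) study other non-conflicting aggregators, including UPGrad and DualProj. Hu, Ho and Yu (2026) prove that, with full and honest participation, non-conflicting directions in the convex hull of the gradients lead to Pareto stationarity. They also show experimentally that capping the MGDA weights helps in adversarial FL. Their work and Hu et al. (2020) are the closest to ours. We know of no earlier quantitative analysis of the long-run error of this class under arbitrary malicious reports.

Li et al. (2021) identified a tension between robustness and fairness understood as uniform performance. In Byzantine learning, El Mhamdi et al. (2018) exhibited attacks whose strength grows like $\sqrt d$, and Karimireddy et al. (2021) showed that small biases accumulate over rounds. Allouah et al. (2024) analyze robust averaging with subsampling. Their guarantee improves with the cohort size, and its error floor scales with the heterogeneity, which is $\sqrt d$ in our model. Fair rules behave differently in both respects. Larger cohorts first make them exponentially worse, and eventually make their error independent of the dimension.

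Halfspace depth is due to Tukey (1975). Donoho and Gasko (1992) studied the breakdown of the associated median, and Chen and Tyler (2002) computed its maximum bias. The probability that a random convex hull contains a given point is studied by Wendel (1962) and Kabluchko and Zaporozhets (2020), and is related to depth by Hayakawa et al. (2023).

Two results on spatial voting are conceptual ancestors of our two regimes. McKelvey (1976) showed that an agenda setter can lead majority votes almost anywhere. Kramer (1977) showed that vote-maximizing dynamics approach the minmax set, which is the set of Tukey medians.

## 3 Problem Setup

**Users.** Each round has $s$ fresh participants, each malicious independently with probability $\beta$. An honest participant has the loss
$$f_i(w)=\tfrac12\|w-c_i\|^2,\qquad w\in\mathbb R^d,$$
where the optima $c_i$ are independent draws from a distribution $P$. It reports its normalized gradient $e_i=(w_t-c_i)/\|w_t-c_i\|$, which corresponds to one full-batch local step.

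Malicious participants report arbitrary unit vectors. They may use $P$, the history and the current honest reports. The *Gaussian model* is $P=N(0,I_d)$, whose population optimum is $0$.

**Server.** The server sets $w_{t+1}=w_t-\eta_th_t$. The step sizes are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Definition 1 (Fair rule).** A rule is *fair* if in every round
$$h_t=\sum_{i=1}^s\lambda_ie_i,\qquad \lambda\ge0,\qquad \sum_i\lambda_i\ge1,\qquad \|h_t\|\le1,\qquad \langle e_i,h_t\rangle\ge0\ \text{ for all } i.$$
The weights may be randomized and may depend on the whole history.

The last condition says that no participant is harmed to first order. The condition $\sum_i\lambda_i\ge1$ prevents the server from declining to move when a common descent direction exists.

Unless a cap is mentioned, FedMGDA+ means the unconstrained version, in which $h_t$ is the point of least norm in $\operatorname{conv}\{e_i\}$. It is fair, because this point satisfies
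$$\langle e_i,h_t\rangle\ge\|h_t\|^2\quad\text{for all } i.\tag{1}$$
Every non-conflicting convex combination of the reports is fair. So are UPGrad and DualProj applied to the reports, since projection onto the dual cone does not decrease the total weight (Hu et al., 2026, Proposition 1).

**Error.** The error $\mathrm{Err}$ of a rule is the least $\rho\in[0,\infty]$ such that $\limsup_t\|w_t\|\le\rho$ almost surely, for every $w_0$ and every attack. Our lower bounds hold in a stronger form: one explicit attack gives $\liminf_t\|w_t\|\ge\rho$ almost surely from every $w_0$.

## 4 Random Hulls and Depth

Let $W(n,k)$ be the probability that the origin lies outside the convex hull of $n$ independent standard Gaussian points in $\mathbb R^k$, with $W(0,k)=1$. Wendel's theorem states that for $n\ge1$,
$$W(n,k)=2^{-(n-1)}\sum_{j<k}\binom{n-1}{j}.\tag{2}$$

Throughout, $n\sim\mathrm{Bin}(s,1-\beta)$ is the number of honest participants and $H$ is the convex hull of their optima. In the Gaussian model we write
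$$\pi=(1-\beta)^s,\qquad W=\Pr(0\notin H)=\mathbb E\,W(n,d),\qquad \Omega=W/\pi,$$
and
$$Q(r)=\Pr(w\notin H\mid n=s)\quad\text{for }\|w\|=r.$$

The *depth* $D(w)$ is the least $P$-mass of a closed halfspace containing $w$. A *Tukey median* is a maximizer of $D$. If $P$ has a density, then $D$ is continuous, vanishes at infinity, and is at most $1/2$.

Let $\Phi$ be the standard normal distribution function. For $P=N(0,I_d)$, $d\ge2$ and $\beta<1/3$, the largest displacement of the Tukey median under contamination of mass $\beta$ is (Chen and Tyler, 2002)
$$b_{\rm T}(\beta)=\Phi^{-1}\!\Big(\frac{1+\beta}{2(1-\beta)}\Big).$$
We use this fact only to interpret Theorem 2.

## 5 The Robustness of Fair Rules

All our results come from comparing two kinds of rounds. Progress toward the optimum is assured only when the whole cohort is honest. A malicious participant can force a step away from the optimum whenever the honest participants can agree on one. In high dimension they almost always can.

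**Cohorts smaller than the dimension.** This is the usual situation in FL.

**Theorem 1.** *In the Gaussian model, let $s\ge3$, $d\ge16s$, $0<\beta\le1/3$, and*
$$R=\sqrt{d/s}\,(1-\beta)^{-s/2}.$$
*Every fair rule has $\mathrm{Err}\ge R/12-2\sqrt d$. FedMGDA+ has $\mathrm{Err}\le\max\{10R,\,9\sqrt d\}$.*

For example, take $\beta=0.1$, $s=300$ and $d\ge4800$. Every fair rule then has error above $3\cdot10^4\sqrt d$, although a typical honest optimum has norm about $\sqrt d$. Averaging the same reports has error below $1.6\sqrt d$, by Theorem 4(a).

**The phase transition.** Put $b=(1-\beta)/2$ and define
$$I(\alpha)=\begin{cases}\alpha\log\dfrac{\alpha}{b}+(1-\alpha)\log\dfrac{1-\alpha}{1-b},&0\le\alpha<b,\\[2mm]0,&\alpha\ge b,\end{cases}\qquad \Gamma=\log\frac1{1-\beta}-I(\alpha).$$

**Theorem 2.** *In the Gaussian model, fix $\beta\in(0,1/2)$ and let $s\to\infty$ with $d\ge2$ and $d/s\to\alpha\in[0,\infty)$. The following statements hold uniformly over fair rules.*

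*(a) If $\Gamma>0$, every fair rule has $\mathrm{Err}\ge e^{s\Gamma/2-o(s)}$, and FedMGDA+ has $\mathrm{Err}=e^{s\Gamma/2+o(s)}$.*

*(b) If $\Gamma<0$, every fair rule has $\mathrm{Err}=r_s+o(1)$, where $r_s$ is the least positive solution of*
$$(1-\beta)^s\,Q(r)=W.$$
*Moreover $\limsup_s r_s\le\Phi^{-1}(e^\Gamma)<\infty$.*

*(c) If $\alpha=0$ and $\beta<1/3$, then $\Gamma<0$ and $r_s\to b_{\rm T}(\beta)$.*

For $\beta=0.1$ the transition occurs at $s\approx4.36\,d$. The critical ratio $s/d$ tends to $2$ as $\beta\to0$ and to infinity as $\beta\uparrow1/3$. For $\beta>1/3$ we have $\Gamma>0$ at every $\alpha$.

Against FedMGDA+, the lower bounds in Theorems 1 and 2 do not require the attackers to see the honest reports. It suffices to report the negative of the normalized population gradient.

**General populations.** The Tukey median also appears without the Gaussian assumption.

**Theorem 3.** *Fix $d$, $\beta\in[0,1)$, and a distribution $P$ with a density and a Tukey median $w^*$. Suppose that $\rho>0$ satisfies*
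$$D(w)<D(w^*)-\frac{\beta}{1-\beta}\qquad\text{whenever }\|w-w^*\|\ge\rho.$$
*Then there is $s_0$ such that for all $s\ge s_0$, every fair rule and every attack, $\limsup_t\|w_t-w^*\|\le\rho$ almost surely.*

If $\beta=0$ and the median is unique, every $\rho>0$ qualifies. Subsampling with large cohorts therefore selects a particular compromise, although every point in the convex hull of the users' optima is Pareto stationary.

**Capping the weights.** The constrained FedMGDA+ of Hu et al. (2020), centered at uniform weights, minimizes $\|\sum_i\lambda_ie_i\|$ over the simplex subject to $|\lambda_i-1/s|\le\epsilon$. It need not be fair. Put $\kappa=1+s\epsilon$, so that $\kappa=1$ is averaging.

**Theorem 4.** *Consider constrained FedMGDA+ in the Gaussian model.*

*(a) If $\kappa\beta<1/2$, then $\mathrm{Err}\le\sqrt{2\kappa d/(1-2\kappa\beta)}$ for all $s$ and $d$.*

*(b) Fix $\kappa\ge2$ and $\beta\in(0,1)$ with $\kappa\beta>1/2$. There is $c>0$ such that $\mathrm{Err}\ge e^{cs}\sqrt d$ for all large $s$ and all $d\ge16s$.*

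Thus, for fixed $\beta$ and large cohorts in high dimension, an intermediate $\epsilon$ protects the model only if $\epsilon=O(1/(\beta s))$.

Appendix A.6 gives two extensions. The lower bound of Theorem 1 holds for a finite population. The upper bounds in Theorems 1, 2 and 4 become stationarity guarantees for smooth nonconvex losses with Gaussian heterogeneity.

## 6 Conclusion

In the Gaussian location model, no fair rule is substantially more robust than FedMGDA+. Its error is exponential in the cohort size on one side of an explicit threshold and bounded on the other, where it approaches the bias of the Tukey median as $d/s\to0$. Avoiding the exponential error requires leaving the class, for example by capping the weights or skipping rounds.

Our results describe the long run. Since $\|h_t\|\le1$, reaching an exponentially large error from the optimum takes exponentially long. Sharp finite-time bounds, multiple local steps, and rules that may skip rounds remain open.

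## Appendix A: Proofs

Write $w_t=r_tu_t$, where $r_t=\|w_t\|$ and $u_t$ is a unit vector (arbitrary if $r_t=0$). Define the inward drift
$$\psi_t=\mathbb E[\langle u_t,h_t\rangle\mid\text{history}].$$
We drop $t$ when discussing a single round. We write $\mathbb B(\sigma)$ for the closed ball of radius $\sigma$ about $0$.

We use three standard facts about standard Gaussian vectors and matrices.

- In $\mathbb R^d$, $\Pr(\|c\|>\sqrt d+x)\le e^{-x^2/2}$.
- The least singular value of a $k\times n$ matrix, $k\ge n$, is below $\sqrt k-\sqrt n-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- The closed $x$-neighborhood of a set of measure $\Phi(y)$ has measure at least $\Phi(y+x)$ (Gaussian isoperimetry).

### A.1 Preliminary lemmas

**Lemma 1 (Drift).** *Let $\|h_t\|\le1$ and $\rho,c>0$.*

*(a) If $\psi_t\le-c$ whenever $r_t\le\rho$, then $\liminf_t r_t\ge\rho$ almost surely.*

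*(b) If $\psi_t\ge c$ whenever $r_t\ge\rho$, then $\limsup_t r_t\le\rho$ almost surely.*

*Proof.* The martingale $M_t=\sum_{k<t}\eta_k(\langle u_k,h_k\rangle-\psi_k)$ is bounded in $L^2$, so it converges almost surely.

(a) We have $r_{t+1}\ge r_t-\eta_t\langle u_t,h_t\rangle$. If $r_t\le\rho$ for all large $t$, summing gives $r_t\to\infty$, a contradiction. Hence $r_t>\rho$ infinitely often. For a large $t$ with $r_t\le\rho$, let $k<t$ be the last time with $r_k>\rho$. Then
$$r_t\ge\rho-\eta_k-(M_t-M_{k+1}).$$
Since $k\to\infty$ as $t\to\infty$, the right side tends to $\rho$.

(b) For $r_t\ge\rho$, concavity of the square root gives $r_{t+1}\le r_t-\eta_t\langle u_t,h_t\rangle+\eta_t^2/(2\rho)$. As before, $r_t<\rho$ infinitely often. If $r_t\ge\rho$ and $k$ is the last such time before $t$, then
$$r_t\le\rho+\eta_k-(M_t-M_{k+1})+\sum_{j>k}\frac{\eta_j^2}{2\rho},$$
and the right side tends to $\rho$. ∎

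Let $y_i$ be the projection of the honest report $e_i$ onto $u^\perp$. Put $\gamma=\operatorname{dist}(0,\operatorname{conv}\{y_i\})\le1$, with $\gamma=1$ if $n=0$. We have $y_i=-c_i^\perp/\|w-c_i\|$, where $c_i^\perp$ is the projection of $c_i$ onto $u^\perp$. Therefore, for $n\ge1$,
$$\gamma\ \ge\ \frac{\operatorname{dist}(0,\operatorname{conv}\{c_i^\perp\})}{r+\max_i\|c_i\|}.\tag{3}$$

**Lemma 2 (The attack).** *Suppose that $n<s$. The malicious users have a report that forces $-\langle u,h\rangle\ge\gamma^2/15$ for every fair rule. Against FedMGDA+, the report $-u$ forces $-\langle u,h\rangle\ge\gamma^2/9$.*

*Proof.* If $n=0$ or $\gamma=0$, the report $-u$ works by Definition 1. Otherwise let $v$ be the unit vector pointing to the nearest point of $\operatorname{conv}\{y_i\}$. Then $v\perp u$, and $\langle v,e_i\rangle\ge\gamma$ for every honest $i$.

Put $\theta=\gamma/2$, and let every malicious user report the unit vector along $-(u+\theta v)$. Write
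$$h=\sum_{i\text{ honest}}\lambda_ie_i-\nu(u+\theta v),\qquad \Lambda=\sum_{i\text{ honest}}\lambda_i,\qquad \Lambda+\nu\sqrt{1+\theta^2}\ge1.$$
Let $a=-\langle u,h\rangle$. Then $a\ge\nu-\Lambda$. Since the malicious report is not harmed, we also have
$$a\ge\theta\langle v,h\rangle\ge\theta(\gamma\Lambda-\theta\nu).$$
Adding $\theta^2$ times the first inequality to the second gives $(1+\theta^2)a\ge\gamma^2\Lambda/4$, so $a\ge\gamma^2\Lambda/5$. This suffices if $\Lambda\ge1/3$. Otherwise $\nu\ge4/(3\sqrt5)$, and $a\ge\nu-\Lambda>1/4$.

Now suppose that all malicious users report $-u$. Every convex combination $h$ of the reports satisfies
$$\|h\|\ge\max\{\gamma\Lambda,\ 1-2\Lambda\}\ge\gamma/3.\tag{4}$$
For FedMGDA+, (1) gives $-\langle u,h\rangle\ge\|h\|^2\ge\gamma^2/9$. ∎

**Lemma 3 (One round).** *Let $r>0$. For every fair rule and every attack:*

*(a) If $\langle u,h\rangle<0$, then $0\notin H$.*

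*(b) If $n=s$ and $\max_i\|c_i\|\le r/3$, then $\langle u,h\rangle\ge1/2$.*

*(c) If $n=s$, $\operatorname{dist}(w,H)\ge\tau>0$, $\mathbb B(\sigma)\subseteq H$ and $\max_i\|c_i\|\le B$, then $\langle u,h\rangle\ge\dfrac{\sigma\tau}{r(r+B)}$.*

*(d) For FedMGDA+ and $n\ge1$, we have $-\langle u,h\rangle\le4\|\bar c\|^2/r^2$, where $\bar c$ is the mean of the honest optima.*

*Proof.* Fairness to an honest user $i$ reads
$$\langle c_i,h\rangle\le r\langle u,h\rangle.\tag{5}$$
This gives (a). Under the assumptions of (b), every report has $\langle u,e_i\rangle\ge(2r/3)/(4r/3)=1/2$, and $\sum_i\lambda_i\ge1$.

For (c), choose a unit vector $v$ with $\langle w-c_i,v\rangle\ge\tau$ for all $i$. Then $\|h\|\ge\langle v,h\rangle\ge\tau/(r+B)$. Since $\mathbb B(\sigma)\subseteq H$, some $i$ has $\langle c_i,h\rangle\ge\sigma\|h\|$. Now apply (5).

Part (d) is trivial if $\|\bar c\|>r/2$. Otherwise multiply (1) by $\|w-c_i\|$ and average over the honest users:
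$$\langle w-\bar c,h\rangle\ge\|w-\bar c\|\,\|h\|^2\ge r\|h\|^2/2.$$
Hence $-r\langle u,h\rangle\le\|\bar c\|\|h\|-r\|h\|^2/2\le\|\bar c\|^2/(2r)$. ∎

If $\Pr'$ is a standard Gaussian law $\Pr$ shifted by a vector of norm $\Delta$, Hölder's inequality gives, for every event $A$ and every $p>1$,
$${\Pr}'(A)\le\Pr(A)^{1-1/p}\,e^{(p-1)\Delta^2/2}.\tag{6}$$

**Lemma 4 (Margins).** *Let $K$ be the convex hull of $n$ standard Gaussian points in $\mathbb R^k$, where $1\le n\le s$ and $1\le k\le d$. Put $\tau=1/(s\sqrt d)$. For every $x\in\mathbb R^k$,*
$$\Pr(\operatorname{dist}(x,K)\ge\tau)\ \ge\ \frac{\Pr(x\notin K)}{22d^2}.$$

*Proof.* Let $p_0=\Pr(x\notin K)$. Some open halfspace with $x$ on its boundary has mass at least $1/2$, so $p_0\ge2^{-s}$.

If $x\notin K$, some unit vector $v$ has $\langle x-c_i,v\rangle>0$ for all $i$. Some signed coordinate vector $y$ has $\langle y,v\rangle\ge1/\sqrt d$. Translating all points by $-\tau\sqrt d\,y$ then produces the event $A=\{\operatorname{dist}(x,K)\ge\tau\}$.

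Thus, under one of at most $2d$ shifted laws, $A$ has probability at least $p_0/(2d)$. Each shift has $\Delta^2=n\tau^2d\le1/s$. Applying (6) with $p=s+1$ gives
$$\Pr(A)\ge\Big(\frac{p_0}{2d\sqrt e}\Big)^{1+1/s}\ge\frac{p_0}{8ed^2}.\qquad∎$$

The next bound is standard. Hayakawa et al. (2023) give related estimates.

**Lemma 5.** *Let $K$ be the convex hull of $n\ge d$ independent points from a density on $\mathbb R^d$. If every halfspace with $x$ on its boundary has mass at most $q$, then*
$$\Pr(x\notin K)\le2\binom{n}{d-1}q^{\,n-d+1}.$$

*Proof.* Almost surely the cone $\{v:\langle x-c_i,v\rangle\ge0\text{ for all }i\}$ is pointed. If $x\notin K$ it is nontrivial, so it has an extreme ray orthogonal to $d-1$ linearly independent vectors $x-c_i$. Condition on those points and choose one of the two normals. Each remaining point lies on the required side with probability at most $q$. A union bound finishes the proof. ∎

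### A.2 Proof of Theorem 1

*Lower bound.* Condition on $1\le n<s$. Since $d\ge48$ and $n\le d/16$, the singular value bound with $x=0.23\sqrt d$ applies to the $(d-1)\times n$ matrix $(c_i^\perp)$. Its least singular value is at least $\sqrt d/2$, except with probability at most $0.29$. Also $\max_i\|c_i\|\le2\sqrt d$, except with probability at most $se^{-d/2}<0.01$.

A vector in the simplex has norm at least $1/\sqrt s$. So (3) gives
$$\mathbb E[\gamma^2\mid n]\ \ge\ \frac23\cdot\frac{d}{4s(r+2\sqrt d)^2}=\frac{d}{6s(r+2\sqrt d)^2}.\tag{7}$$
This also holds for $n=0$.

We may assume that $\rho=R/12-2\sqrt d$ is positive, which implies $\pi<1/576$. For $r\le\rho$, the right side of (7) is at least $24\pi$. Fully honest rounds contribute at most $\pi$ to $\psi$. Under the attack of Lemma 2,
$$\psi\le\pi-(1-\pi)\frac{24\pi}{15}\le-\frac\pi2.$$
Apply Lemma 1(a).

*Upper bound.* Let $r\ge\max\{10R,9\sqrt d\}$. Given $n=s$, we have $\max_i\|c_i\|\le r/3$ with probability at least $1-se^{-2d}\ge1/2$. By Lemma 3(b), the positive part of $\langle u,h\rangle$ has mean at least $\pi/4$.

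By Lemma 3(d), the negative part has mean at most
$$\beta^s+\frac{4d}{r^2}\,\mathbb E\Big[\frac{\mathbf 1\{n\ge1\}}{n}\Big].$$
Here $\beta^s\le2^{-s}\pi\le\pi/8$. The expectation is at most $2\,\mathbb E\frac1{n+1}\le\frac{2}{(s+1)(1-\beta)}\le\frac3s$. Hence
$$\psi\ge\pi\Big(\frac14-\frac18-\frac{12}{100}\Big)>0.$$
Apply Lemma 1(b). ∎

### A.3 Proof of Theorem 2

Throughout, $s$ is large, $\tau=1/(s\sqrt d)$ and $B=\sqrt d+s$. Thus $\Pr(\max_i\|c_i\|>B)\le se^{-s^2/2}$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $s$ or on the rule.

**Two estimates.** By (2),
$$\Pr(\mathrm{Bin}(n,\tfrac12)\le d-1)\le W(n,d)\le\Pr(\mathrm{Bin}(n,\tfrac12)\le d).$$
Averaging over $n$ turns $\mathrm{Bin}(n,\frac12)$ into $\mathrm{Bin}(s,b)$. The binomial large deviation estimate then gives
$$W=e^{-sI(\alpha)+o(s)},\qquad \Omega=e^{s\Gamma+o(s)}.\tag{8}$$

For $d\ge2$ and $n\le s$, formula (2) also gives $W(n,d)\le sW(n,d-1)$. Moreover $W(n,d)$ is nonincreasing in $n$, and $\Pr(n=s)\le\Pr(n=s-1)$. Therefore
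$$\mathbb E\big[\mathbf 1\{n<s\}\,W(n,d-1)\big]\ge\frac{W}{2s}.$$
Apply Lemma 4 in $u^\perp$ and use (3). The event that $n<s$ and $\gamma\ge\tau/(r+B)$ has probability at least $W/(44sd^2)-se^{-s^2/2}$.

In a fully honest round with $w$ in the interior of $H$, fairness forces $h=0$. The event that $w$ lies on the boundary of $H$ is null. Since $d=O(s)$ and $W\ge2^{-s}$, the attack of Lemma 2 gives
$$\psi\le\pi Q(r)-\frac{s^{-C}W}{(1+r)^2}.\tag{9}$$

**Part (a).** By (9), $\psi\le-\pi$ whenever $(1+r)^2\le s^{-C}\Omega/2$. Lemma 1(a) and (8) give the lower bound.

For FedMGDA+, note that the event $\{0\notin H\}$ depends only on the directions of the $c_i$, which are independent of their norms. Since $\|\bar c\|^2\le\frac1n\sum_i\|c_i\|^2$, for $n\ge1$ we get
$$\mathbb E\big[\|\bar c\|^2\,\mathbf 1\{0\notin H\}\mid n\big]\le d\,W(n,d).$$
For $r\ge\max\{3B,8\sqrt{d\Omega}\}$, parts (a), (b) and (d) of Lemma 3 give
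$$\psi\ge\frac\pi4-\beta^s-\frac{4dW}{r^2}\ge\frac{\pi}{16},$$
where we used $\beta<1/2$. Lemma 1(b) and (8) give the upper bound.

**Part (b).** Now $\Omega\to0$ and $\alpha<1/2$, so $d\le s$. The function $Q$ is continuous, and
$$2^{-s}\le Q(0)=W(s,d)\le W\le e^{-\beta s}\Omega,\qquad Q(r)\ge\Phi(r)^s.$$
Hence $r_s$ exists and $\Phi(r_s)\le\Omega^{1/s}\to e^\Gamma$. Fix $\delta\in(0,1)$ and a constant $R_0\ge r_s+1$. In Steps 1 and 2, probabilities are conditional on $n=s$.

*Step 1: the hull rarely misses a small ball.* Put $\ell=\lceil8/\beta\rceil$, $\xi=\beta/8$ and $\sigma=\xi/(2\sqrt\ell)$. Let $E$ be the event $\mathbb B(\sigma)\not\subseteq H$.

Split the coordinates into at most $\ell$ blocks of size at most $s/\ell+1$, and take a $\frac12$-net of the unit sphere of each block. The union $\mathcal N$ of these nets can be chosen with
$$|\mathcal N|\le\ell\,5^{s/\ell+1}\le5\ell e^{\beta s/4}.$$
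Every unit vector $v$ has a block of norm at least $1/\sqrt\ell$. So some $x\in\mathcal N$ satisfies $\langle x,v\rangle\ge1/(2\sqrt\ell)$.

On $E$, some unit vector $v$ has $\langle c_i,v\rangle<\sigma$ for all $i$. Hence $\xi x\notin H$ for some $x\in\mathcal N$. Inequality (6) with $p=1/\xi$ gives
$$Q(\xi)\le Q(0)^{1-\xi}e^{\xi s/2}\le Q(0)\,e^{\beta s/4}.$$
Consequently
$$\Pr(E)\le|\mathcal N|\,Q(\xi)\le5\ell e^{-\beta s/2}\,\Omega.\tag{10}$$

*Step 2: $Q$ crosses the level $\Omega$ steeply.* Put $\chi=\sigma/R_0$. Let $A_r\subseteq\mathbb R^{sd}$ be the event that some unit vector $v$ satisfies
$$\langle u,v\rangle\ge\chi\qquad\text{and}\qquad\langle ru-c_i,v\rangle\ge0\ \text{ for all } i.$$
The function $\tilde Q(r)=\Pr(A_r)$ is nondecreasing, and $\tilde Q\le Q$. Outside $E$, any unit vector $v$ separating $ru$ from $H$ has $r\langle u,v\rangle\ge\sigma$. Therefore
$$Q(r)\le\tilde Q(r)+\Pr(E)\qquad\text{for }0\le r\le R_0.$$
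By (10), $\tilde Q(r_s)\in[\Omega/2,\Omega]$. By (8), $\tilde Q(r_s)=\Phi(-x_s)$ with $x_s\sim\sqrt{2|\Gamma|s}$.

The closed $\chi\delta$-neighborhood of $A_r$ lies in $A_{r+\delta}$, because the same $v$ remains a witness. Gaussian isoperimetry gives
$$\Phi^{-1}(\tilde Q(r+\delta))\ge\Phi^{-1}(\tilde Q(r))+\chi\delta.$$
We combine this with the inequality $\Phi(-x-y)\le e^{-xy}\Phi(-x)$, valid for $x,y\ge0$, and with (10). The result is
$$Q(r)\le e^{-c\sqrt s}\,\Omega\quad\text{for }0\le r\le r_s-\delta,\qquad Q(r)\ge e^{c\sqrt s}\,\Omega\quad\text{for }r\ge r_s+\delta.\tag{11}$$

*Step 3: the drift.* For $r\le r_s-\delta$, (9) and (11) give
$$\psi\le W\big(e^{-c\sqrt s}-s^{-C}\big)<0$$
under the attack. Thus $\mathrm{Err}\ge r_s-\delta$.

Now consider an arbitrary attack. By Lemma 3(a), the negative part of $\langle u,h\rangle$ has mean at most $W$. For $r_s+\delta\le r\le3B$, Lemmas 3(c) and 4, together with (10) and (11), give
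$$\psi\ \ge\ \pi\Big(\frac{Q(r)}{22d^2}-\Pr(E)-se^{-s^2/2}\Big)\frac{\sigma\tau}{12B^2}-W\ \ge\ W\big(s^{-C}e^{c\sqrt s}-1\big)>0.$$
For $r\ge3B$, Lemma 3(b) gives $\psi\ge\pi/4-W>0$. Thus $\mathrm{Err}\le r_s+\delta$. Since $\delta$ was arbitrary, (b) follows.

**Part (c).** Here $e^\Gamma=(1+\beta)/(2(1-\beta))<1$. Every halfspace with $ru$ on its boundary has mass at most $\Phi(r)$. Lemma 5 gives
$$\Phi(r_s)^s\le\Omega\le2\binom{s}{d-1}\Phi(r_s)^{s-d+1}\le e^{o(s)}\Phi(r_s)^s,$$
where the last step uses $d=o(s)$ and $\Phi(r_s)\ge1/2$. By (8), $\Phi(r_s)\to e^\Gamma$. ∎

### A.4 Proof of Theorem 3

Translate so that $w^*=0$, and put $q=1-D(0)\ge1/2$. Since $D$ is continuous and vanishes at infinity, there is $\delta>0$ with
$$D(w)\le D(0)-\frac{\beta}{1-\beta}-4\delta\qquad\text{for }\|w\|\ge\rho.$$
Choose $B$ with $P(\|c\|>B)\le\delta$. Since $P$ has a density, we can choose $\tau>0$ so that every slab of width $\tau$ has mass at most $\delta$. Put $\sigma=\tau/\sqrt d$ and
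$$a_j=\beta+(1-\beta)(q+j\delta),\qquad j=1,2.$$

Let $E$ be the event $\mathbb B(\sigma)\not\subseteq H$. The $2d$ signed coordinate vectors of length $\tau$ have a convex hull containing $\mathbb B(\sigma)$. So on $E$ one of them lies outside $H$. Every halfspace with such a point on its boundary has mass at most $q+\delta$. Lemma 5 gives
$$\Pr(E\mid n)\le C_d\,s^d(q+\delta)^n,\qquad C_d=d\,2^{d+2},$$
and this bound is trivial for $n<d$. Hence $\Pr(E)\le C_d\,s^da_1^s$.

Let $r=\|w\|\ge\rho$, and choose a unit vector $v$ with $P(\langle w-c,v\rangle\ge0)=1-D(w)$. Let $G$ be the event that all participants are honest and satisfy $\langle w-c_i,v\rangle\ge\tau$ and $\|c_i\|\le B$. Then
$$\Pr(G)\ge\big((1-\beta)(1-D(w)-2\delta)\big)^s\ge a_2^s.$$

On $G\setminus E$, use Lemma 3(b) if $r\ge3B$ and Lemma 3(c) otherwise. In both cases
$$\langle u,h\rangle\ge c_0=\min\{1/2,\ \sigma\tau/(12B^2)\}.$$
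By Lemma 3(a), $\langle u,h\rangle\ge0$ outside $E$. Therefore
$$\psi\ge c_0a_2^s-2C_d\,s^da_1^s.$$
Since $a_2>a_1$, this is positive for large $s$, uniformly in $w$. Apply Lemma 1(b). ∎

### A.5 Proof of Theorem 4

(a) An honest report satisfies $\|e_i-u\|\le2\|c_i\|/r$, so $1-\langle u,e_i\rangle\le2\|c_i\|^2/r^2$. A malicious report satisfies $1-\langle u,e_i\rangle\le2$. The weights sum to one and are at most $\kappa/s$. Hence
$$1-\psi\le\frac\kappa s\,\mathbb E\sum_i\big(1-\langle u,e_i\rangle\big)\le2\kappa\beta+\frac{2\kappa d}{r^2}.$$
Apply Lemma 1(b) with any $\rho$ larger than the claimed bound.

(b) Since $\kappa\ge2$, the constraint on the simplex reduces to $\lambda_i\le\kappa/s$. Fix $\beta'\in(1/(2\kappa),\beta)$, and let all malicious users report $-u$. By Hoeffding's inequality, at least $\beta's$ of them participate, except with probability $\pi'\le e^{-2(\beta-\beta')^2s}$. In such a round there are two cases.

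- Some malicious weight is below the cap. Moving $\lambda$ slightly toward that user's vertex of the simplex is then feasible. Optimality and (4) give $-\langle u,h\rangle\ge\|h\|^2\ge\gamma^2/9$.
- All malicious weights are at the cap. Their total is then at least $\kappa\beta'$, so $-\langle u,h\rangle\ge2\kappa\beta'-1>0$.

In both cases $-\langle u,h\rangle\ge c_1\gamma^2$ for some $c_1=c_1(\kappa,\beta')>0$. By (7),
$$\psi\le\pi'-(1-\pi')\frac{c_1d}{6s(r+2\sqrt d)^2}.$$
If $0<c<(\beta-\beta')^2$ and $s$ is large, this is uniformly negative for $r\le e^{cs}\sqrt d$. Apply Lemma 1(a). ∎

### A.6 Two extensions

**A finite population.** Take $N$ honest users, where $2s\le N\le d$, with mutually orthogonal optima of norm $\sqrt d$. Their Pareto set lies in $\mathbb B(\sqrt d)$. Add malicious users who form a fraction $\beta$ of the population, and draw each cohort uniformly without replacement. A user with zero gradient may report any unit vector.

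Let $\Pi$ be the projection onto the span of the participating honest optima. Every $x$ in this span satisfies $\|x^\perp\|^2\ge(1-\|\Pi u\|^2)\|x\|^2$. Also $\mathbb E[\|\Pi u\|^2\mid n]\le n/N\le1/2$. So (3) gives
$$\mathbb E[\gamma^2\mid n]\ge\frac{d}{2s(r+\sqrt d)^2},$$
which implies (7). A cohort is fully honest with probability at most $\pi$. The argument of A.2 therefore gives $\liminf_t\|w_t\|\ge R/12-2\sqrt d$ almost surely, for every fair rule.

If instead one malicious user joins $s-1$ uniformly sampled honest users in every round, then $\psi\le-d/(30s(r+\sqrt d)^2)$ at every radius. Lemma 1(a) gives $\|w_t\|\to\infty$ almost surely.

**Nonconvex losses.** Let $f_i(w)=F(w)-\langle c_i,w\rangle$, where $c_i\sim N(0,I_d)$ and $F$ is $L$-smooth and bounded below. Write $\nabla F(w_t)=r_tu_t$. The honest reports then have the same law as in the Gaussian model at the point $r_tu_t$. So each estimate of the form "$\psi\ge c$ for $r\ge\rho$" in A.2, A.3 and A.5 remains valid.

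Fix $t_0$, and let $T$ be the first time $t\ge t_0$ with $r_t<\rho$. Smoothness gives
$$c\rho\ \mathbb E\sum_{t_0\le t<T}\eta_t\ \le\ \mathbb EF(w_{t_0})-\inf F+\frac L2\sum_t\eta_t^2<\infty.$$
Thus $T<\infty$ almost surely for every $t_0$. The upper bounds of Theorems 1, 2 and 4 therefore hold almost surely for $\liminf_t\|\nabla F(w_t)\|$.
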